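# Markov independence under kernel smoothing: Splitting theorems, a normal characterization, and an exception

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Conditional independence; independent component analysis; kernel smoothing; Markov network; measurement error; observed information.

*MSC 2010:* Primary 62H05; secondary 62E10, 62G07.

*Abstract:* Lindsay & Yao (2012) showed that normal kernel smoothing preserves white noise, independent components and spherical symmetry, and remarked that it does not preserve Markov independence. We ask whether a Markov independence can survive smoothing, other than at exceptional bandwidths, for any reason besides ordinary independence. With a separate bandwidth for each coordinate it cannot. In particular, for every distribution and almost every bandwidth vector, the smoothed Markov graph is a disjoint union of complete graphs. A common bandwidth behaves differently. A connected, incomplete network with no induced diamond survives exactly when the distribution is normal with two distinct covariance eigenvalues. On the diamond we construct a distribution whose Markov independence survives every bandwidth, although no linear transformation separates it into independent parts. We find all such distributions in the conditionally normal model with two binary variables.

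*Résumé:* Nous cherchons quand une indépendance markovienne résiste au lissage par noyau normal. Avec une fenêtre par coordonnée, le graphe de la loi lissée est une réunion disjointe de graphes complets, pour toute loi et presque tout choix des fenêtres. Avec une fenêtre commune, un réseau connexe, incomplet et sans diamant induit résiste exactement lorsque la loi est normale et que sa covariance a deux valeurs propres distinctes. Sur le diamant, nous construisons une loi sans composantes indépendantes dont l'indépendance markovienne résiste à toute fenêtre. Nous classons ces lois dans le modèle conditionnellement normal à deux variables binaires.

## 1. INTRODUCTION

Let $\mathbf X$ be a $d$-dimensional random vector, and form $\mathbf X^*$ by adding an independent normal error to each coordinate. A kernel estimator with fixed bandwidths estimates the density of $\mathbf X^*$. Lindsay & Yao (2012) decomposed the Fisher information matrix into diagnostics for normality, independence, spherical symmetry and Markov independence. They showed that the first three properties pass from a standardized vector to its smoothed version, so that the fixed bandwidth method of Hui & Lindsay (2010) applies to them. Their Remark 4.1 notes that the fourth does not. Our purpose is to find out when a Markov independence does survive.

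There is one obvious way for it to survive. If $\mathbf X$ consists of two independent groups of variables, then so does $\mathbf X^*$, and variables from different groups remain Markov independent. When the bandwidths are equal, the groups may also be formed after a rotation. Is there any other way? In the language of measurement error, this asks when conditioning on noisy covariates can leave no residual association.

Earlier answers concern normal or generic distributions. Sullivant, Talaska, & Draisma (2010) determined the rank constraints, including conditional independences, that hold throughout a normal graphical model. Closest to our question, Leonelli (2026) described the conditional independences of a given normal vector that survive a generic change of its variances. Faithfulness theorems (Meek, 1995; Boeken, Forré, & Mooij, 2024) exclude accidental independences for typical members of a model, but say nothing about a specified $\mathbf X$. Labouriau (2026) found numerically that misclassification turned a binary tree model into a complete graph.

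In Section 2 we allow a separate bandwidth for each coordinate and answer the question for every distribution. If a conditional independence holds on a set of bandwidth vectors of positive measure, then the variables involved split into two independent groups (Proposition 2.2). No density or moments are required. We also show that other kernels offer no remedy.

Lindsay & Yao used a common bandwidth, which we study in Section 3 through the observed information matrix. We determine all surviving networks without an induced diamond, a class that contains trees, cycles and square lattices. If such a network is connected and incomplete, its survival forces normality (Proposition 3.2).

These results suggest that survival always comes from independence after a rotation. In Section 4 we show that this is false. To illustrate, let $X_1,X_2$ be independent random signs, and given them let $(X_3,X_4)$ be centred normal with covariance

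$$I+\frac12\begin{pmatrix}X_1&X_2\\X_2&-X_1\end{pmatrix}.\tag{1}$$

No linear transformation separates this vector into independent parts. Nevertheless $X_1^*$ and $X_2^*$ are independent given $(X_3^*,X_4^*)$ at every common bandwidth. Proposition 4.2 identifies the mechanism. Section 5 discusses the consequences and the cases that remain unclassified.

## 2. SEPARATE BANDWIDTHS

### 2.1. Introduction

Write $X_r^*=X_r+h_r\varepsilon_r$, where $h_r>0$ and the $\varepsilon_r$ have density $k$ and are independent of each other and of $\mathbf X$. Except in Section 2.4, $k$ is standard normal. For disjoint sets $A,B,C\subset\{1,\dots,d\}$, with $A$ and $B$ nonempty, we study the statement

$$\mathbf X_A^*\perp\mathbf X_B^*\mid\mathbf X_C^*.\tag{2}$$

Two coordinates are *Markov independent* if they are independent given all the others. The *Markov graph* joins the pairs that are not Markov independent.

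**Definition 2.1.** *The triple $(A,B,C)$ splits if $C$ is the disjoint union of sets $C_1,C_2$, possibly empty, such that $\mathbf X_{A\cup C_1}$ and $\mathbf X_{B\cup C_2}$ are independent.*

Splitting implies (2) for every kernel and all bandwidths.

The errors in $A$ and $B$ multiply the conditional characteristic function given $\mathbf X_C^*$ by a product of nonvanishing factors, one for each coordinate. Hence (2) is equivalent to

$$\mathbf X_A\perp\mathbf X_B\mid\mathbf X_C^*,\tag{3}$$

and only the bandwidths in $C$ matter.

We will use duplicate variables, a device familiar from correlation inequalities (Ginibre, 1970). Let $\mathbf X'$ be an independent copy of $\mathbf X$. For bounded measurable $\varphi,\chi$ put

$$D=\{\varphi(\mathbf X_A)-\varphi(\mathbf X'_A)\}\{\chi(\mathbf X_B)-\chi(\mathbf X'_B)\}.$$

For any bounded weight $w=w(\mathbf X_C)$,

$$\tfrac12\mathrm E\{D\,w(\mathbf X_C)w(\mathbf X_C')\}=\mathrm E(\varphi\chi w)\mathrm E(w)-\mathrm E(\varphi w)\mathrm E(\chi w).\tag{4}$$

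By Bayes' formula, (3) holds if and only if, for all $\varphi,\chi$, expression (4) vanishes with $w(\mathbf x_C)=\prod_{r\in C}k\{(y_r-x_r)/h_r\}$ for almost every $\mathbf y$.

### 2.2. Product Weights

We first show that vanishing for all product weights forces splitting. The algebraic step is a form of the factorization criterion for multilinear polynomials; see Shpilka & Volkovich (2010).

**Proposition 2.1.** *Suppose that (4) vanishes for all bounded measurable $\varphi,\chi$ and all $w(\mathbf x_C)=\prod_{r\in C}g_r(x_r)$ with bounded measurable $g_r$. Then $(A,B,C)$ splits.*

*Proof.* Choose finite partitions of the ranges of $\mathbf X_A$, $\mathbf X_B$ and each $X_r$, $r\in C$, and consider functions that are constant on the cells. Then

$$F(\varphi,\chi,g)=\mathrm E\Big\{\varphi(\mathbf X_A)\chi(\mathbf X_B)\prod_{r\in C}g_r(X_r)\Big\}$$

is a polynomial in the cell values, with $F(1,1,1)=1$. It has degree one in each of its $|C|+2$ groups of variables. Degrees add under multiplication, so each group occurs in exactly one irreducible factor of $F$.

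Let $F_1$ be the factor in which $\varphi$ occurs. By hypothesis,

$$F(\varphi,\chi,g)F(1,1,g)=F(\varphi,1,g)F(1,\chi,g).$$

By unique factorization, $F_1$ divides one of the two nonzero polynomials on the right. The second is free of $\varphi$, so $F_1$ divides the first and is therefore free of $\chi$. Thus

$$F=F_1(\varphi,g_{C_1})F_2(\chi,g_{C_2})$$

for a partition $C=C_1\cup C_2$. This is independence of the discretized vectors $\mathbf X_{A\cup C_1}$ and $\mathbf X_{B\cup C_2}$.

Now take a nested sequence of finite partitions generating the Borel sets. One choice of $C_1$ occurs infinitely often. For that choice independence holds at every level of discretization, and hence for the vectors themselves. ■

### 2.3. The Normal Kernel

**Proposition 2.2.** *For any distribution of $\mathbf X$, the following are equivalent.*

*(a) Statement (2) holds for a set of bandwidth vectors of positive Lebesgue measure.*

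*(b) Statement (2) holds for all bandwidth vectors.*

*(c) The triple $(A,B,C)$ splits.*

*Proof.* Only the implication from (a) to (c) needs proof. Put $s_r=h_r^{-2}$ and

$$\Lambda(\mathbf z,\mathbf s)=\mathrm E\Big[D\exp\Big\{\sum_{r\in C}z_r(X_r+X_r')-\frac12\sum_{r\in C}s_r(X_r^2+X_r'^2)\Big\}\Big].\tag{5}$$

The integrand is bounded, locally uniformly for complex $\mathbf z$ and $\operatorname{Re}s_r>0$, so $\Lambda$ is holomorphic there. By (4) and continuity, (2) holds at $\mathbf s$ if and only if $\Lambda(\mathbf z,\mathbf s)=0$ for all real $\mathbf z$ and all $\varphi,\chi$.

A nonzero real analytic function vanishes only on a null set. Thus (a) implies that $\Lambda$ is identically zero. By uniqueness of Laplace transforms of finite signed measures, $\mathrm E(D\Psi)=0$ for every bounded measurable function $\Psi$ of the statistics

$$(X_r+X_r',\;X_r^2+X_r'^2),\qquad r\in C.$$

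These statistics determine each unordered pair $\{X_r,X_r'\}$. We may therefore take $\Psi=\prod_rg_r(X_r)g_r(X_r')$, and Proposition 2.1 applies. ■

Call the parts of the finest partition of the coordinates into mutually independent subvectors the *blocks* of $\mathbf X$.

**Proposition 2.3.** *For any distribution of $\mathbf X$ there is a closed null set in $(0,\infty)^d$ such that, for bandwidth vectors outside it, the conditional independences of $\mathbf X^*$ are exactly those whose triples split. The Markov graph of $\mathbf X^*$ is then the disjoint union of the complete graphs on the blocks.*

*Proof.* For a triple that does not split, the set where (2) holds is null by Proposition 2.2 and closed by (5). There are finitely many triples. Finally, when $C$ is the complement of $\{i,j\}$, the triple $(\{i\},\{j\},C)$ splits exactly when $i$ and $j$ lie in different blocks. ■

### 2.4. Other Kernels

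A kernel of bounded support loses no information about a lattice variable when the bandwidth is small. Condition (a) of Proposition 2.2 is therefore too weak for general kernels. Condition (b) still suffices, under a tail assumption.

**Proposition 2.4.** *Let $k$ be any density of bounded variation, and suppose $\mathrm Ee^{\delta|X_r|}<\infty$ for some $\delta>0$ and all $r\in C$. Then (2) holds for all bandwidth vectors if and only if $(A,B,C)$ splits.*

*Proof.* Assume (2) for all bandwidths. At any given frequency, the characteristic functions of the errors in $A\cup B$ are nonzero for small bandwidths. Hence (3) holds for all bandwidths. Put $M_r=(X_r+X_r')/2$, $V_r=|X_r-X_r'|$ and

$$\kappa(\xi,v)=\int e^{i\xi u}k(u+v/2)k(u-v/2)\,\mathrm du.$$

This function is bounded, even in $v$ and continuous in $\xi$. Taking the Fourier transform of (4) in $\mathbf y$ gives

$$\mathrm E\Big\{D\prod_{r\in C}e^{i\xi_rM_r}\kappa(h_r\xi_r,V_r/h_r)\Big\}=0\tag{6}$$

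for all $\xi_r$ and $h_r$.

We claim that a finite complex measure $\omega$ on $\mathbb R\times[0,\infty)$ with $\int e^{\delta|m|}\,\mathrm d|\omega|<\infty$ is zero if it annihilates all the functions $e^{i\xi m}\kappa(h\xi,v/h)$. Given the claim, we can replace the factors in (6), one at a time, by arbitrary bounded functions of $(M_r,V_r)$. These include $g_r(X_r)g_r(X_r')$, so Proposition 2.1 finishes the proof.

To prove the claim, let $\omega_j(\mathrm dv)=\int m^j\omega(\mathrm dm,\mathrm dv)$, and suppose inductively that $\omega_l=0$ for $l<j$. Subtracting from $e^{i\xi m}$ its Taylor terms of degree less than $j$ does not change the integral. Dividing by $\xi^j$ and letting $\xi\to0$, we obtain by dominated convergence

$$\int a(v/h)\,\omega_j(\mathrm dv)=0\quad(h>0),\qquad\text{where }a(v)=\kappa(0,v).\tag{7}$$

Bounded variation of $k$ makes $a$ Lipschitz, and $\int_0^\infty a=1/2$. Thus $b(u)=a(u)-a(2u)$ is integrable, is $O(u)$ at zero, and has integral $1/4$. Its Mellin transform $\tilde b(z)=\int_0^\infty u^{z-1}b(u)\,\mathrm du$ is holomorphic and not identically zero on $|\operatorname{Re}z|<1$.

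Equation (7) also holds with $b$ in place of $a$. Integrating it against $h^{-i\tau-1}\mathrm dh$ gives

$$\tilde b(i\tau)\int_{v>0}v^{-i\tau}\omega_j(\mathrm dv)=0\qquad(\tau\in\mathbb R).$$

The zeros of $\tilde b$ are isolated, so the integral vanishes for all $\tau$. Hence $\omega_j$ vanishes on $(0,\infty)$. By (7) and $a(0)>0$, it has no atom at zero either. Thus every $\omega_j$ is zero, and the exponential moment implies $\omega=0$. ■

## 3. A COMMON BANDWIDTH

### 3.1. Persistent Independence

From now on the errors are normal with common variance $t=h^2$. By analyticity of (5), statement (2) either holds for every $t>0$ or holds only on a set with no limit point in $(0,\infty)$.

**Definition 3.1.** *A conditional independence is persistent if it holds for $\mathbf X^*$ at every common bandwidth.*

A persistent independence also holds for $\mathbf X$ itself. To see this, represent the errors in $C$ by a Brownian motion $\mathbf B_t$, and apply martingale convergence to the $\sigma$-fields $\sigma(\mathbf X_C+\mathbf B_u:u\ge t)$ as $t\downarrow0$.

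For a normal vector, a Markov independence that is not persistent holds at no more than $d-2$ bandwidths, since it requires an off-diagonal cofactor of $\Sigma+tI$ to vanish. For general distributions there is no such bound, even when $d=3$.

**Example 3.1.** Let $X_2$ be uniform on $\{0,1\}$, and let $Z$ be an independent standard normal variable. For an integer $N\ge2$, let $X_3=NX_2+Z$, and let $X_1$ be the fractional part of $Z$. Given $X_2=b$ and $X_3^*=y$, the variable $Z$ is normal with mean $(y-Nb)/(1+t)$ and variance $t/(1+t)$. Two normal laws with equal variances agree modulo one exactly when their means differ by an integer. Thus $X_1^*\perp X_2^*\mid X_3^*$ at precisely the $N-1$ values $t=N/j-1$, $1\le j<N$.

### 3.2. Observed Information and the Persistent Graph

Let $f_t$ be the density of $\mathbf X^*$ and let $\ell(\mathbf x,t)=\log f_t(\mathbf x)$. Subscripts on $\ell$ denote derivatives in $\mathbf x$, so $(-\ell_{ij})$ is the observed information matrix. Coordinates $i\ne j$ are Markov independent at $t$ if and only if $\ell_{ij}(\cdot,t)=0$ (Lindsay & Yao, 2012, Proposition 3.3).

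The function $\ell$ is real analytic on $\mathbb R^d\times(0,\infty)$. All identities below are between analytic functions on this domain, or their quotients. In particular, a product is zero only if one of its factors is zero.

Define the *persistent graph* $G^*$ by joining $i\ne j$, written $i\sim j$, when $\ell_{ij}$ is not identically zero. It is the Markov graph of $f_t$ for all $t$ outside a discrete set. Its connected components correspond to independent subvectors of $\mathbf X^*$, and hence of $\mathbf X$, so they can be studied separately.

The heat equation for $f_t$ reads $\partial_t\ell=\frac12\Delta\ell+\frac12|\nabla\ell|^2$. Differentiating twice gives

$$\partial_t\ell_{ij}=\tfrac12\Delta\ell_{ij}+\nabla\ell\cdot\nabla\ell_{ij}+\sum_k\ell_{ik}\ell_{kj}.\tag{8}$$

For distinct nonadjacent $i,j$ this reduces to

$$\sum_{k:\;i\sim k\sim j}\ell_{ik}\ell_{kj}=0.\tag{9}$$

**Proposition 3.1.** *Suppose $G^*$ is connected.*

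*(a) Two vertices at distance two have at least two common neighbours.*

*(b) Deleting $s\ge1$ vertices leaves at most $s$ connected components.*

*(c) If $\mathbf X$ has a density satisfying $f(\mathbf x)f(\mathbf y)\le f(\mathbf x\wedge\mathbf y)f(\mathbf x\vee\mathbf y)$, with coordinatewise minimum and maximum, then $G^*$ is complete.*

*Proof.* (a) The sum (9) cannot consist of a single nonzero term.

(b) Let $S$ be the deleted set. In each remaining component choose a vertex $i$ with a neighbour in $S$. At a point where no edge derivative vanishes, the vectors $(\ell_{ik})_{k\in S}$ are nonzero. By (9) they are mutually orthogonal in $\mathbb R^s$.

(c) The stated inequality is preserved by products and by marginalization (Karlin & Rinott, 1980), and $\exp\{-|\mathbf x-\mathbf y|^2/(2t)\}$ satisfies it as a function of $(\mathbf x,\mathbf y)$. So $f_t$ satisfies it, and $\ell_{ik}\ge0$ for $i\ne k$. Every term in (9) must then vanish, which excludes pairs at distance two. ■

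The orthogonality argument in (a) and (b) is the one used for matrices with two eigenvalues by Ahmadi et al. (2013). The next result shows that those matrices arise here as covariances.

### 3.3. Networks Without Diamonds

A *diamond* is a set of four vertices in which exactly five of the six pairs are joined. A graph without diamonds has the following properties.

- The common neighbours of two nonadjacent vertices are pairwise nonadjacent.
- The neighbours of any vertex form disjoint cliques with no edges between them.
- A vertex outside a maximal clique has at most one neighbour in that clique.

**Proposition 3.2.** *If $G^*$ is connected, is not complete, and has no diamond, then $\mathbf X$ is normal, possibly singular, and its covariance matrix $\Sigma$ has exactly two distinct eigenvalues. Conversely, if $\mathbf X$ is normal and $\Sigma$ has exactly two distinct eigenvalues, then the Markov graph of $f_t$ is the graph of the nonzero off-diagonal entries of $\Sigma$ for every $t>0$.*

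*Proof.* The converse holds because $(\Sigma+tI)^{-1}=\alpha_tI+\beta_t\Sigma$ with $\beta_t\ne0$. We prove the first assertion in three steps.

*Step 1: $\ell_{ikk}=0$ for $i\ne k$.* Fix $k$. For each neighbour $i$ of $k$, put $r_i=\ell_{ikk}/\ell_{ik}$. Let $i,j$ be distinct nonadjacent neighbours of $k$. Their other common neighbours are not adjacent to $k$, so only one term in (9) can depend on $x_k$. Thus $\partial_k(\ell_{ik}\ell_{kj})=0$, that is,

$$r_i+r_j=0.\tag{10}$$

There is a vertex $m$ at distance two from $k$. Otherwise $k$ would be adjacent to all other vertices, and a nonadjacent pair, together with $k$ and a second common neighbour, would form a diamond. By Proposition 3.1(a), $k$ and $m$ have at least two common neighbours. These are nonadjacent, so the neighbours of $k$ form at least two cliques.

If they form at least three, (10) forces every $r_i$ to vanish. If they form exactly two, then $k$ and $m$ have exactly two common neighbours $i,j$, and (9) becomes

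$$\ell_{ki}\ell_{im}=-\ell_{kj}\ell_{jm}.$$

Since $\ell_{km}=0$, logarithmic differentiation in $x_k$ gives $r_i=r_j$. Together with (10), this again makes all the ratios zero.

*Step 2: normality.* Let $i,k,m$ form a triangle. By Step 1, $k$ has a neighbour $j$ outside the clique containing $i$ and $m$. Differentiate (9) for the pair $(i,j)$ in $x_m$. No factor $\ell_{k'j}$ depends on $x_m$, because $\ell_{jm}=0$. If $k'\ne k$ is a common neighbour of $i$ and $j$, then $k'$ and $k$ lie in different cliques of neighbours of $i$. Hence $k'$ is not adjacent to $m$, and $\ell_{ik'm}=0$. What remains is $\ell_{ikm}\ell_{kj}=0$, so $\ell_{ikm}=0$.

All mixed third derivatives now vanish, so the off-diagonal entries $\ell_{ij}$ depend only on $t$. For an edge $i\sim j$, differentiating (8) in $x_i$ gives $\ell_{iii}\ell_{ij}=0$. Thus $\ell$ is quadratic in $\mathbf x$. Therefore $\mathbf X^*$ is normal, and so is $\mathbf X$.

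*Step 3: two eigenvalues.* Let $\mathcal A$ be the algebra of polynomials in $\Sigma$. It is spanned by the matrices $(\Sigma+tI)^{-1}$, so all its members vanish at nonadjacent pairs. It contains a matrix $K$ that is nonzero at every edge.

Fix a maximal clique $L$, and write $M_L$ for the corresponding principal submatrix of $M$. A vertex outside $L$ has at most one neighbour in $L$. Hence, for $M,N\in\mathcal A$, the matrix

$$H(M,N)=(MN)_L-M_LN_L$$

is diagonal, with entries $\sum_{m\notin L}M_{im}N_{im}$. These entries are symmetric in $M$ and $N$, so the matrices $M_L$ commute with one another. It follows that $H(M,N)$ commutes with $K_L$. Since all off-diagonal entries of $K_L$ are nonzero, $H(M,N)$ is a multiple of the identity.

Let $v_1,\dots,v_{|L|}$ be a common orthonormal eigenbasis of the matrices $M_L$, extended by zeros to $\mathbb R^d$. Let $E_\lambda\in\mathcal A$ be the spectral projections of $\Sigma$, and put $p_r(\lambda)=v_r^{\mathrm T}E_\lambda v_r$. Each $p_r$ is a probability vector. Because $H(E_\lambda,E_\mu)$ is scalar, the products

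$$p_r(\lambda)p_r(\mu),\qquad\lambda\ne\mu,\tag{11}$$

do not depend on $r$.

Some edge leaves $L$, so $H(K,K)\ne0$. Thus $v_r^{\mathrm T}K^2v_r\ne(v_r^{\mathrm T}Kv_r)^2$, and no $p_r$ is a point mass. By (11), the $p_r$ have a common support. If it had at least three points, the products (11) would determine $p_r$. Then $K_L$ would be scalar, which is false. So the support has two points, and $\mathbb R^L$ lies in the sum of two eigenspaces of $\Sigma$.

No coordinate vector is an eigenvector of $K$, since no vertex is isolated. Maximal cliques that share a vertex therefore use the same two eigenspaces. Connectedness finishes the proof. ■

Consequently, a connected graph without diamonds is the persistent graph of some distribution if and only if it is the off-diagonal pattern of a symmetric orthogonal matrix $U$. One may then take $\Sigma=I+U/2$. Examples include the complete graphs and the hypercubes, among them the four-cycle (Ahmadi et al., 2013).

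White noise analysis smooths standardized variables, and standardization excludes the normal survivors.

**Proposition 3.3.** *Let $\operatorname{var}(\mathbf X)=I$, and let $G$ be a graph without triangles. Suppose the Markov graph of $f_t$ is contained in $G$ for a set of $t$ with a limit point in $(0,\infty)$. Then every block of $\mathbf X$ has at most two coordinates.*

*Proof.* The graph $G^*$ is contained in $G$, so it has no diamonds. Each of its components has identity covariance, and so must be complete by Proposition 3.2. A complete graph without triangles has at most two vertices. ■

## 4. PERSISTENCE WITHOUT INDEPENDENT COMPONENTS

### 4.1. An Example on the Diamond

**Definition 4.1.** *The triple $(A,B,C)$ splits after rotation if there is an orthogonal projection $\Pi$ on $\mathbb R^C$ such that $(\mathbf X_A,\Pi\mathbf X_C)$ and $(\mathbf X_B,(I-\Pi)\mathbf X_C)$ are independent.*

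This condition implies persistence, because spherical normal errors split in the same way. The converse holds when $|C|\le1$, by (3) and Proposition 2.2.

The converse also holds for normal vectors. Expanding the conditional covariance in powers of $1/t$ gives $\Sigma_{AB}=0$ and $\Sigma_{AC}\Sigma_{CC}^j\Sigma_{CB}=0$ for all $j\ge0$. One can then let $\Pi$ project onto the span of the columns of the matrices $\Sigma_{CC}^j\Sigma_{CA}$. For general distributions the converse fails as soon as $|C|=2$.

**Proposition 4.1.** *There is a standardized vector in $\mathbb R^4$ with a positive analytic density such that $X_1\perp X_2\mid(X_3,X_4)$ is persistent, but no invertible linear transformation of the vector consists of two independent nonempty subvectors.*

*Proof.* Start with the vector defined by (1), with fair signs. It has mean zero and covariance $I$. For $a,b=\pm1$, the matrix

$$\Gamma_{ab}=\begin{pmatrix}a&b\\b&-a\end{pmatrix}$$

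has trace zero and square $2I$. Therefore $(1+t)I+\Gamma_{ab}/2$ has determinant $c_t=(1+t)^2-1/2$ and inverse $\{(1+t)I-\Gamma_{ab}/2\}/c_t$. Summing over the signs gives

$$f_t(\mathbf x)\propto\exp\Big\{-\frac{x_1^2+x_2^2}{2t}-\frac{(1+t)(x_3^2+x_4^2)}{2c_t}\Big\}\cosh\Big(\frac{x_1}{t}+\frac{x_3^2-x_4^2}{4c_t}\Big)\cosh\Big(\frac{x_2}{t}+\frac{x_3x_4}{2c_t}\Big).$$

Thus $\ell_{12}=0$, and the persistent graph is the diamond.

Suppose a linear transformation produced two independent subvectors. Since the covariance is $I$, there would be an orthogonal projection $\Pi\ne0,I$ with $\Pi\mathbf X$ independent of $(I-\Pi)\mathbf X$. By independence and zero means, $\Pi$ commutes with each matrix $S_j=2\mathrm E(X_j\mathbf X\mathbf X^{\mathrm T})$. Direct calculation gives

$$S_1=\operatorname{diag}(0,0,1,-1),\qquad S_2e_3=e_4,\qquad S_3e_3=e_1,\qquad S_3e_4=e_2,$$

where the $e_j$ are the coordinate vectors. The first equation puts $e_3$ in the range of $\Pi$ or of $I-\Pi$. The others put $e_4,e_1,e_2$ in the same range, a contradiction.

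Finally, smooth this vector once and rescale it to have covariance $I$. The result has a positive analytic density and the same persistent independence. Its third moments are a positive multiple of those above, so the preceding argument applies to it. ■

**Remark 4.1.** Any number $r\ge2$ of signs can be used. Take symmetric orthogonal matrices $\Gamma_1,\dots,\Gamma_r$ that anticommute in pairs, and conditional covariance $I+c\sum_jX_j\Gamma_j$ with $0<c<r^{-1/2}$. The sum has trace zero and square $rI$. The same calculation shows that the signs are mutually independent given the smoothed normal coordinates, at every bandwidth.

### 4.2. The Conditionally Normal Model

The example belongs to the conditionally normal family of mixed graphical models (Lauritzen & Wermuth, 1989). For two binary variables we can describe all persistent members of this family. Let $(X_1,X_2)$ take each value $(a,b)\in\{-1,1\}^2$ with probability $\pi_{ab}>0$. Given this value, let $\mathbf W$ be $N(m_{ab},\Sigma_{ab})$, in any dimension and possibly singular.

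**Proposition 4.2.** *The independence $X_1\perp X_2\mid\mathbf W$ is persistent if and only if $X_1,X_2$ are independent and, after a translation and an orthogonal transformation, $\mathbf W=(\mathbf W_0,\mathbf W_1,\mathbf W_2)$ has the following structure, in which subvectors may be absent.*

*(a) The three subvectors are independent given $(X_1,X_2)=(a,b)$.*

*(b) The conditional law of $\mathbf W_1$ depends only on $a$, and that of $\mathbf W_2$ only on $b$.*

*(c) The conditional law of $\mathbf W_0$ is*

$$N\big((aI+bT)m,\;P+(aI+bT)Q\big),\tag{12}$$

*where $T$ is invertible and skew-symmetric, $P$ and $Q$ are symmetric, $TP=PT$ and $TQ=-QT$.*

*The triple splits after rotation if and only if $\mathbf W_0$ is absent or $Q=0$.*

*Proof.* Call a function of $(a,b)$ *additive* if its expansion in $1,a,b,ab$ has no $ab$ term. Persistence means that the log joint density of $(X_1,X_2,\mathbf W^*)$ is additive for all $\mathbf w$ and $t$. With $K_{ab}=(\Sigma_{ab}+tI)^{-1}$, this is additivity of

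$$K_{ab},\qquad K_{ab}m_{ab},\qquad m_{ab}^{\mathrm T}K_{ab}m_{ab}+\log\det(I+\Sigma_{ab}/t)-2\log\pi_{ab}.$$

Additivity of $K_{ab}$ makes the log determinant additive, since its derivative in $t$ is $\operatorname{tr}(K_{ab}-I/t)$ and its limit at infinity is zero. Now expand in powers of $1/t$. Persistence is equivalent to independence of $X_1,X_2$ together with additivity of

$$u(\Sigma_{ab}),\qquad u(\Sigma_{ab})m_{ab},\qquad m_{ab}^{\mathrm T}u(\Sigma_{ab})m_{ab}\tag{13}$$

for every polynomial $u$.

*Sufficiency.* The contributions of $\mathbf W_1$ and $\mathbf W_2$ to (13) are additive. For $\mathbf W_0$, put $Z=aI+bT$. Then $PZ=ZP$ and $QZ=Z^{\mathrm T}Q$. Also $ZZ^{\mathrm T}=Z^{\mathrm T}Z=I-T^2$ is free of $(a,b)$ and commutes with $P,Q,T$. By induction,

$$(P+ZQ)^j=P^{(j)}+ZQ^{(j)},$$

where $P^{(j)}$ and $Q^{(j)}$ are free of $(a,b)$, the first commuting and the second anticommuting with $T$. Hence

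$$(P+ZQ)^jZm=ZP^{(j)}m+(I-T^2)Q^{(j)}m,$$

$$m^{\mathrm T}Z^{\mathrm T}(P+ZQ)^jZm=m^{\mathrm T}(I-T^2)P^{(j)}m+m^{\mathrm T}Z^{\mathrm T}(I-T^2)Q^{(j)}m.$$

All three expressions are additive.

*Necessity.* Taking $u=1$ in (13) and translating $\mathbf W$, we may assume $m_{ab}=am_1+bm_2$. Write

$$u(\Sigma_{ab})=P_u+aQ_u+bR_u,$$

with symmetric coefficient matrices. Comparing coefficients in $u(\Sigma_{ab})v(\Sigma_{ab})=(uv)(\Sigma_{ab})$ gives

$$Q_uR_v+R_uQ_v=0,\tag{14}$$

$$Q_{uv}=P_uQ_v+Q_uP_v,\qquad R_{uv}=P_uR_v+R_uP_v.\tag{15}$$

The other two conditions in (13) become

$$Q_um_2+R_um_1=0,\qquad m_1^{\mathrm T}P_um_2=0.\tag{16}$$

Let $\mathcal Q$ be the span of the ranges of all the $Q_u$, and define $\mathcal R$ similarly. By (14) and (15), both subspaces are invariant under every $P_u,Q_u,R_u$. Their orthogonal projections therefore commute with these symmetric matrices. In particular, the projection onto $\mathcal R$ preserves $\mathcal Q$, so the two projections commute. The whole space is thus the orthogonal sum of the invariant subspaces

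$$\mathcal Q\cap\mathcal R,\qquad\mathcal Q\cap\mathcal R^\perp,\qquad\mathcal Q^\perp\cap\mathcal R,\qquad\mathcal Q^\perp\cap\mathcal R^\perp.$$

The four corresponding parts of $\mathbf W$ are conditionally independent.

Restrict all matrices and vectors to the first subspace. There the ranges of the $Q_u$ span, so the $Q_u$ have no common null vector. The ranges of the $R_u$ also span. Define

$$T\Big(\sum_vQ_vz_v\Big)=\sum_vR_vz_v$$

for finite sums. This is well defined, because if $\sum_vQ_vz_v=0$, then (14) shows that every $Q_u$ annihilates $\sum_vR_vz_v$. The map $T$ is onto, hence invertible, and $R_u=TQ_u$.

Substitution in (14) gives $Q_uT=-TQ_u$. Symmetry of $R_u$ then gives $Q_u(T+T^{\mathrm T})=0$, so $T$ is skew-symmetric. Comparing the two equations in (15) gives $(TP_u-P_uT)Q_v=0$, so $TP_u=P_uT$. The first equation in (16) reads $Q_u(m_2-Tm_1)=0$, so $m_2=Tm_1$. Taking $u(x)=x$ yields (12). This subspace contributes zero to $m_1^{\mathrm T}P_um_2$, because $P_uT$ is skew-symmetric.

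On the second subspace $R_u=0$, and (16) forces $m_2=0$. The conditional law there depends only on $a$. Likewise, $m_1=0$ on the third subspace, and the law there depends only on $b$.

On the fourth subspace the covariance is a constant matrix $\Sigma_*$. The other three contribute nothing to the second equation in (16), so on this subspace $m_1^{\mathrm T}u(\Sigma_*)m_2=0$ for all $u$. Assign the span of the vectors $\Sigma_*^jm_1$ to $\mathbf W_1$, and its orthogonal complement to $\mathbf W_2$. This proves (a)–(c).

*Splitting.* If $Q=0$, then $m^{\mathrm T}P^jTm=0$ for all $j$, and the argument for the fourth subspace splits $\mathbf W_0$ as well. Conversely, under splitting after rotation, the coefficients of $a$ and $b$ in $\Sigma_{ab}$ have orthogonal ranges. On $\mathbf W_0$ this says $0=QTQ=-TQ^2$, so $Q=0$. ■

When $T^2=-I$, the matrix $aI+bT$ acts as multiplication by the complex number $a+ib$. Persistence comes from the fact that this number is additive in the two signs, while its modulus depends on neither. The example (1) has $m=0$, $P=I$, $Q=\frac12\operatorname{diag}(1,-1)$, and $T$ a quarter turn.

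Appending independent normal coordinates leaves $Q$ nonzero. Hence *persistence implies splitting after rotation for every distribution if and only if $|C|\le1$.*

## 5. DISCUSSION

Proposition 2.3 identifies what a Markov diagnostic estimates when the bandwidths are held fixed. The lack of fit matrices in Proposition 3.7 of Lindsay & Yao (2012) vanish exactly under conditional independence, and the density square transformation leaves the Markov graph unchanged (their Proposition 4.2). At almost every bandwidth vector, the zeros of these diagnostics for pairs of coordinates therefore reveal the independent blocks of $\mathbf X$ and none of the graph inside a block. This is true whatever the distribution of $\mathbf X$.

A common bandwidth permits more, but the additional survivors depend on the units of measurement. Rescaling the coordinates is equivalent to changing their bandwidths. Thus, for any $\mathbf X$ and almost every diagonal rescaling, the persistent graph is again a union of disjoint complete graphs.

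For a common bandwidth we have not classified all persistent distributions. Propositions 3.1, 3.2 and 4.1 show that the connected persistent graphs on four vertices are the complete graph, the four-cycle and the diamond. On the diamond, however, our classification covers only the model of Section 4.2. We do not know whether bounded support forces splitting after rotation, or whether every persistent graph is also the persistent graph of a normal vector.
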